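# The Distribution of Individual Treatment Effects under Unknown Outcome Noise: Identification and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Marmer and Yu (2025) obtain root-$n$ inference on the distribution of individual treatment effects (ITEs) in a nonseparable triangular model with a binary treatment and a binary instrument. We determine how far this rate extends when the outcome contains independent additive noise of unknown distribution. As in their model, the latent outcome densities are positive on compact supports. Under a generic condition on these densities, the ITE distribution is identified whatever the noise. Without the condition, the same data can be consistent with almost nobody and with almost everybody being harmed. For densities of Hölder smoothness $s>1$, we construct one estimator that uses neither the noise law nor the support end points, and bound its risk near generic parameters. Its $L^2$ error for the ITE quantile function is of order $n^{-1/2}$ if the noise has an atom or is ordinary smooth of order $\beta<1/2$, of order $n^{-(s+1)/(2s+2\beta+1)}$ if $\beta>1/2$, and at most of order $(\log\log n/\log n)^{s+1}$ for any noise. For nonconstant ITEs we prove matching lower bounds, which hold even when the noise law is known. They cover noise with an atom, examples of every order $\beta$, and normal noise. We also give a finite-sample uniform confidence band. At generic parameters it has root-$n$ width if an unknown positive fraction of outcomes is exact and the other errors have a density.

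**Keywords:** Distribution of individual treatment effects, triangular models, measurement error, blind deconvolution, minimax lower bounds

**JEL classification:** C14, C21, C26

## 1 Introduction

How many people a treatment harms, and how widely its gains are spread, depend on the distribution of individual treatment effects (ITEs). Vuong and Xu (2017, VX hereafter) identified this distribution in a triangular model with a binary endogenous treatment and a binary instrument. Feng, Vuong and Xu (2019, FVX hereafter) estimated the individual effects. Ma, Marmer and Yu (2025, MMY hereafter) showed that the empirical distribution and quantile functions of these estimates converge at the root-$n$ rate, and constructed uniform confidence bands (UCBs). All three papers take the recorded outcome to be an exact increasing function of one disturbance.

This paper asks how far that requirement can be relaxed. We add to the outcome an independent noise term of unknown distribution. The noise may be a reporting error, a natural concern for the survey measure of assets in MMY's 401(k) application. It may also be a real shock to both potential outcomes, which then generally violate rank invariance. The econometrician has no repeated measurement, validation sample or continuous regressor, and imposes no moment, symmetry or shape condition on the noise.

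Our first contribution is an identification result. The data reveal four latent outcome distributions, each convolved with the same noise law. If their Fourier transforms have no common complex zero, the support conditions that MMY impose for technical reasons determine all four. For smooth densities, a second condition on their end point values allows the supports to be unknown. Both conditions hold generically. An example in which they fail shows that the proportion harmed can then be essentially undetermined.

Our second contribution is to find the optimal rates. Near generic parameters with smooth densities and a nonconstant ITE, one minimum distance estimator attains the rate that would be optimal if the noise law were known. This holds for every noise with an atom, for a class of ordinary smooth noises that includes the uniform and Laplace laws, and for normal noise. Within the ordinary smooth class, the root-$n$ rate is attainable exactly when the characteristic function decays more slowly than $|t|^{-1/2}$. The main new step is a stability inequality derived from the jumps of the latent densities at the ends of their supports. It also gives a UCB of root-$n$ width when some unknown positive fraction of outcomes is exact and the other errors have a density.

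The closest econometric work concerns quantile regression with a mismeasured outcome. Hausman, Liu, Luo and Palmer (2021) identify a linear model using a continuous regressor, and Su (2026) treats a linear model with endogenous regressors. Evdokimov (2010) separates a nonseparable outcome from additive noise using panel data. Shin (2024) relaxes rank invariance using proxies, and Liang (2026) does so by restricting the coupling of the potential outcomes. We know of no earlier minimax result for the ITE distribution in the VX model with unknown noise.

A second related literature studies deconvolution without auxiliary data. Schwarz and Van Bellegem (2010) and Kneip, Simar and Van Keilegom (2015) use support restrictions to handle normal noise of unknown variance. Gassiat, Le Corff and Lehéricy (2022) allow general noise with independent components for multivariate signals, and obtain logarithmic rates. Our estimating equation and the no-common-zero condition come from blind identification of finite filters (Xu, Liu, Tong and Kailath, 1995). The operator behind that equation is a continuous version of Sylvester's resultant, of the kind studied by Gohberg and Heinig (1976). For *known* noise, the threshold $1/2$ is familiar from distribution function estimation (Hall and Lahiri, 2008; Dattner, Goldenshluger and Juditsky, 2011). The factor $\log\log n/\log n$ is familiar from compactly supported problems (Meister, 2007; Rigollet and Weed, 2019). Our lower bounds adapt the standard constructions of that literature (Fan, 1991).

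Section 2 presents the model, identification and the estimator. Section 3 gives the upper and lower bounds, and Section 4 the UCB. All proofs are in the Appendix.

**Notation.** For a function or finite signed measure $\nu$, let $\nu^{\rm ft}(t):=\int e^{ity}\nu(dy)$. Convolution is $*$, the unit mass at $a$ is $\delta_a$, and $\|\cdot\|_q$ is the $L^q$ norm. The $C^s$ norm is the largest of the sup-norms of the derivatives of order at most $\lceil s\rceil-1$ and the Hölder constant, with exponent $s+1-\lceil s\rceil$, of the last of these. Constants $C<\infty$ and $c>0$ may change from line to line and do not depend on $n$.

## 2 Model and estimation of the ITE distribution

### 2.1 Triangular model with outcome noise

We fix a value of the discrete covariates and suppress it. The econometrician observes $(Y,D,Z)$, where $Z\in\{0,1\}$ and
$$Y=g(D,\epsilon)+V,\qquad D=\mathbb 1(\eta\le\bar\eta_Z),\qquad \bar\eta_0<\bar\eta_1 .$$
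The noise $V$ has an unknown law $G$. MMY study the case $V=0$. The ITE is $\Delta:=g(1,\epsilon)-g(0,\epsilon)$.

Define four latent distribution functions $F_k$ by the following table, and let $m_k$ be the probability of the corresponding group.

| $k$ | Variable | Group |
|---|---|---|
| 0 | $g(0,\epsilon)$ | compliers, $\bar\eta_0<\eta\le\bar\eta_1$ |
| 1 | $g(1,\epsilon)$ | compliers |
| 2 | $g(0,\epsilon)$ | compliers and never-takers, $\eta>\bar\eta_0$ |
| 3 | $g(1,\epsilon)$ | compliers and always-takers, $\eta\le\bar\eta_1$ |

**Assumption 1 (DGP).** (a) Each $g(d,\cdot)$ is continuous and strictly increasing. (b) $Z$, $(\epsilon,\eta)$ and $V$ are mutually independent, and $0<\Pr[Z=1]<1$. (c) $m_0>0$. (d) Each $F_k$ has a density $f_k$ that is continuous and positive on a compact interval $I_k=[a_k,b_k]$ and zero elsewhere, with $I_0=I_2$ and $I_1=I_3$.

Part (d) corresponds to the support and density conditions in Assumption 1 of MMY. Write $\theta:=(m_k,f_k)_{k=0}^3$. By construction,
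$$m_0=m_1=m_2+m_3-1,\qquad m_2f_2\ge m_0f_0,\qquad m_3f_3\ge m_1f_1. \tag{1}$$

An individual whose $\epsilon$ has rank $x$ in the complier distribution has latent outcomes $y_d(x):=F_d^{-1}(x)$. That individual's rank in the population is
$$U(x):=m_2F_2(y_0(x))+m_3F_3(y_1(x))-m_0x. \tag{2}$$
Hence the ITE quantile function $Q_\theta$ is the increasing rearrangement of $(y_1-y_0)\circ U^{-1}$ on $(0,1)$.

Conversely, every $\theta$ satisfying (1) and Parts (c,d) arises from the model. Take $g(d,\cdot)=y_d$ on $[0,1]$. Give $\epsilon$ the sub-densities $m_0$, $m_2(f_2/f_0)\circ y_0-m_0$ and $m_3(f_3/f_1)\circ y_1-m_0$ on compliers, never-takers and always-takers.

Let $\mu_{dz}:=\Pr[Y\in\cdot\,,D=d\mid Z=z]$, and set
$$\mu_0:=\mu_{00}-\mu_{01},\quad\mu_1:=\mu_{11}-\mu_{10},\quad\mu_2:=\mu_{00},\quad\mu_3:=\mu_{11}.$$
As in Imbens and Rubin (1997), independence gives
$$\mu_k=m_k\,f_k*G,\qquad k=0,\dots,3. \tag{3}$$

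**Remark 1.** Ignoring the noise understates heterogeneity among compliers. The FVX procedure matches the quantiles of $f_0*G$ and $f_1*G$. When $V$ has finite variance, this coupling uniquely minimizes the variance of the difference. The pair $(g(0,\epsilon)+V,\,g(1,\epsilon)+V)$ is another coupling of the same laws, and its difference is $\Delta$.

### 2.2 Identification

Define the support lengths and the average logarithmic slopes
$$L_k:=b_k-a_k,\qquad \lambda_k:=L_k^{-1}\log\{f_k(b_k)/f_k(a_k)\}.$$

**Assumption 2 (Regularity).** (a) The entire functions $f_0^{\rm ft},\dots,f_3^{\rm ft}$ have no common zero in $\mathbb C$. (b) The numbers $\lambda_0,\dots,\lambda_3$ are not all equal.

We call $\theta$ *regular* if both parts hold. Only the true parameter is required to be regular.

**Theorem 1.** *Let $(\theta,G)$ and $(\tilde\theta,\tilde G)$ satisfy Assumption 1 and generate the same law of $(Y,D,Z)$. Let $\theta$ satisfy Assumption 2(a). Then $Q_{\tilde\theta}=Q_\theta$ in each of the following cases.*

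*(i) The supports are known, that is, $\tilde I_k=I_k$ for all $k$.*

*(ii) All $f_k$ and $\tilde f_k$ are continuously differentiable on their supports, and $\theta$ satisfies Assumption 2(b) or has $L_0\ne L_1$.*

**Remark 2.** The proof applies to any subset of the four distributions that shares one noise law. Suppose the densities are continuously differentiable and each of the pairs $(f_0,f_2)$ and $(f_1,f_3)$ satisfies Assumption 2 by itself, which requires endogenous selection. Then the noise law may differ between the treated and the untreated. The ITE distribution is still identified up to a shift, so its interquartile range is identified.

Assumption 2 cannot be dropped, even with full compliance and known supports. Call $G$ *contaminating* if it is a mixture of a point mass, with weight $p\in(0,1]$, and an absolutely continuous law.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are two structures satisfying Assumption 1, with $D=Z$, equal supports, densities infinitely differentiable on their supports, and contaminating noise, that generate the same law of $(Y,D,Z)$. One has $\Pr[\Delta<0]\le\varepsilon$ and the other has $\Pr[\Delta<0]\ge1-\varepsilon$.*

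### 2.3 A minimum distance estimator

Moving a constant from $g$ to $V$ changes neither the data nor $\Delta$, so we normalize $\int yf_0(y)\,dy=0$. Fix $s>1$ and $M>1$. Let $\Theta=\Theta(s,M)$ be the set of normalized $\theta$ that satisfy (1), Assumption 1(d) and
$$m_0\ge 1/M,\qquad I_k\subset[-M,M],\qquad f_k\ge1/M\text{ on }I_k,\qquad\|f_k\|_{C^s(I_k)}\le M.$$
Convergence in $\Theta$ means convergence of the $m_k$, of the end points, and of the densities in $C^1$ after their supports are mapped affinely to $[0,1]$. By the Arzelà–Ascoli theorem, $\Theta$ is a compact metric space. The next result makes precise the sense in which regularity is generic.

**Proposition 1.** *(i) The regular points form an open subset of $\Theta$.*

*(ii) Start from any $\theta\in\Theta$ and replace $g(1,\cdot)$ by $b\{g(1,\cdot)+a\,g(1,\cdot)^2\}$. For all small $|a|$ with at most one exception, the result satisfies Assumption 2 for all but countably many $b>0$.*

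*(iii) A point $\theta\in\Theta$ is regular if $\max_{I_k}f_k'/f_k<\min_{I_l}f_l'/f_l$ for some $k,l$.*

**Assumption 3 (Sampling).** $\theta\in\Theta$. For $z=0,1$, the data contain $n_z\ge n/M$ independent draws of $(Y,D)$ given $Z=z$. The two samples are independent and $n=n_0+n_1$.

By (3), $f_k*\mu_l/m_l=f_l*\mu_k/m_k$. This equation does not involve $G$. Let $\hat\mu_{dz}$ and $\hat\mu_k$ be the empirical versions of $\mu_{dz}$ and $\mu_k$, and define
$$\|r\|_*:=\|r\|_\infty+\sup_{T\ge1}\Big\{\frac1T\int_{-T}^T(1+t^2)|r^{\rm ft}(t)|^2dt\Big\}^{1/2}.$$
Let $\hat\theta$ minimize
$$\max_k|\tilde m_k-\hat\mu_k(\mathbb R)|+\max_{k,l}\big\|\tilde f_k*\hat\mu_l/\tilde m_l-\tilde f_l*\hat\mu_k/\tilde m_k\big\|_* \tag{4}$$
over $\tilde\theta\in\Theta$, and set $\hat Q:=Q_{\hat\theta}$. The criterion is lower semicontinuous, so a measurable minimizer exists. The estimator depends on $(s,M)$ but has no bandwidth.

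## 3 Asymptotic properties

Section 3.1 bounds the risk of $\hat Q$ and describes the main steps. Section 3.2 shows that the bounds cannot be improved.

### 3.1 Rates of convergence

For $\theta,\tilde\theta\in\Theta$, write
$$u_k:=\tilde F_k-F_k,\qquad\ell_q:=\max_k\|u_k\|_q,\qquad r_{kl}:=\tilde f_k*f_l-\tilde f_l*f_k .$$
At $\tilde\theta=\hat\theta$, the criterion makes $\|G*r_{kl}\|_*$ of order $n^{-1/2}$ for every $G$. The key step is the inequality
$$\ell_q\le C\max_{k,l}\|r_{kl}\|_q,\qquad q\in\{2,\infty\}, \tag{5}$$
which holds for regular $\theta$ and all $\tilde\theta\in\Theta$. It loses no derivatives because the latent densities jump at the ends of their supports. What remains is to bound $r_{kl}$ in terms of $G*r_{kl}$. Thus $G$ enters the analysis but not the estimator.

Say that $G$ has *order* $\beta\ge0$ if, for some $\kappa>0$, the set
$$\mathcal E:=\{t\in\mathbb R:|G^{\rm ft}(t)|\ge\kappa(1+|t|)^{-\beta}\}$$
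has measure at least $\kappa$ in every interval of length $1/\kappa$. This allows $G^{\rm ft}$ to have zeros. Let
$$\rho_n(\beta):=\begin{cases}n^{-1/2},&\beta<1/2,\\(\log n/n)^{1/2},&\beta=1/2,\\ n^{-(s+1)/(2s+2\beta+1)},&\beta>1/2,\end{cases}\qquad\quad\bar\rho_n:=\Big(\frac{\log\log n}{\log n}\Big)^{s+1}.$$

**Theorem 3.** *Suppose that Assumptions 1 and 3 hold, and let $K\subset\Theta$ be a compact set of regular points. The following bounds hold for large $n$, uniformly in $\theta\in K$, with $C$ depending on $(s,M,K,G)$ and, in (ii), on $\beta$.*

*(i) If $G$ is contaminating, then $\mathrm E\|\hat Q-Q_\theta\|_\infty\le Cn^{-1/2}$.*

*(ii) If $G$ has order $\beta$, then $\mathrm E\|\hat Q-Q_\theta\|_2\le C\rho_n(\beta)$, where $C$ depends on $G$ only through $(\beta,\kappa)$. Every $G$ with an atom has order $0$.*

*(iii) For every $G$, $\mathrm E\|\hat Q-Q_\theta\|_2\le C\bar\rho_n$.*

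**Remark 3.** The norms are taken over all of $(0,1)$, and the piecewise monotonicity in Assumption 2 of MMY is not needed. Part (i) gives the root-$n$ rate for the median and the interquartile range. It also gives that rate for the proportion harmed if the ITE distribution function is Lipschitz near zero.

### 3.2 Lower bounds

Let $\mathcal R_n(K,G):=\inf_{\check Q}\sup_{\theta\in K}\mathrm E\|\check Q-Q_\theta\|_1$, where the infimum is over all estimators, which may use $G$. The $L^1$ loss is no larger than either loss in Theorem 3.

**Theorem 4.** *Suppose that Assumptions 1 and 3 hold. Let $\theta^0\in\Theta(s,M')$, $M'<M$, have a nonconstant ITE, and let $K$ be any neighborhood of $\theta^0$ in $\Theta$. The following bounds hold for large $n$, even if the supports are known.*

*(i) If $G=G_0*G_1$ for probability laws such that $G_0$ has compact support and $|G_0^{\rm ft}(t)|\le C|t|^{-\beta}$, then $\mathcal R_n(K,G)\ge c\rho_n(\beta)$. In particular, $\mathcal R_n(K,G)\ge cn^{-1/2}$ for every $G$.*

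*(ii) If $G$ is normal with positive variance, then $\mathcal R_n(K,G)\ge c\bar\rho_n$.*

Proposition 1(i) and the two theorems give the following result.

**Corollary 1.** *In Theorem 4, let $\theta^0$ also be regular and let $K$ be a sufficiently small closed neighborhood. Then $\hat Q$ attains the $L^2$ minimax rate over $K$ of the problem with known $G$ in each of the following cases.*

- *$G$ has an atom. The rate is $n^{-1/2}$.*
- *$G$ has order $\beta$ and satisfies the condition of Theorem 4(i) with the same $\beta$. The rate is $\rho_n(\beta)$.*
- *$G$ is normal with positive variance. The rate is $\bar\rho_n$.*

**Remark 4.** The second case includes the uniform and exponential laws ($\beta=1$) and the Laplace law ($\beta=2$). For the last two, recall that the integer and fractional parts of an exponential variable are independent. Convolution powers of Beta$(b,1)$ laws with $b<1$ give every $\beta>0$.

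## 4 Uniform confidence bands

**Algorithm 1 (UCB for the quantile function).** *Step 1:* Let $\mathcal C_n$ be the set of $\tilde\theta\in\Theta$ for which some noise law $\tilde G$ yields measures $\tilde\mu_{dz}$ with
$$\sup_x|\tilde\mu_{dz}(x,\infty)-\hat\mu_{dz}(x,\infty)|\le\{\log(4/\alpha)/(2n_z)\}^{1/2}\quad\text{for all }d,z.$$
*Step 2:* Return $CB(\tau):=[\inf_{\tilde\theta\in\mathcal C_n}Q_{\tilde\theta}(\tau),\ \sup_{\tilde\theta\in\mathcal C_n}Q_{\tilde\theta}(\tau)]$ for $\tau\in(0,1)$. The band is empty if $\mathcal C_n$ is empty.

**Corollary 2.** *Under Assumptions 1 and 3, the band covers $Q_\theta$ on $(0,1)$ with probability at least $1-\alpha$, for every $n$, $\theta$ and $G$. If $G$ is contaminating, its maximal width is $O_p(n^{-1/2})$, uniformly over compact sets of regular points.*

**Remark 5.** The band is conservative. We do not derive a limit distribution or study computation. The rates rely on the independence of $V$ and on the jumps in Assumption 1(d), and their constants may deteriorate near irregular points.

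## Appendix A: Identification

For a continuously differentiable density, let $f_k'$ be its derivative on $I_k$, extended by zero. Its distributional derivative is
$$\partial f_k=A_k+f_k',\qquad A_k:=f_k(a_k)\big(\delta_{a_k}-e^{\lambda_kL_k}\delta_{b_k}\big). \tag{6}$$

**Lemma 1.** *Let Assumptions 1(d) and 2(a) hold. Let $w_k\in L^2$ vanish outside $I_k$ and satisfy $w_k*f_l=w_l*f_k$ for all $k,l$. Then $(w_k)_k$ is a constant multiple of $(f_k)_k$.*

*Proof.* The meromorphic function $R:=w_k^{\rm ft}/f_k^{\rm ft}$ does not depend on $k$, so it is entire by Assumption 2(a). An entire quotient of entire functions of order at most one has order at most one.

On the rays $\arg t\in\{\pi/4,3\pi/4\}$, dominated convergence and the Cauchy–Schwarz inequality give, as $|t|\to\infty$,
$$-it\,e^{-ita_0}f_0^{\rm ft}(t)\to f_0(a_0)>0,\qquad|e^{-ita_0}w_0^{\rm ft}(t)|\le C|t|^{-1/2}.$$
Thus $R(t)=O(|t|^{1/2})$ on these rays. The same holds on the conjugate rays, using $b_0$.

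The entire function $\{R(t)-R(0)\}/t$ therefore tends to zero on four rays that bound sectors of opening $\pi/2$. By the Phragmén–Lindelöf principle it is bounded, and by Liouville's theorem it is zero. ∎

**Proof of Theorem 1.** By (3), $\tilde m_k=m_k$ and $\tilde f_k^{\rm ft}\tilde G^{\rm ft}=f_k^{\rm ft}G^{\rm ft}$. Since $G^{\rm ft}\neq0$ near the origin, $\tilde f_k^{\rm ft}f_l^{\rm ft}=\tilde f_l^{\rm ft}f_k^{\rm ft}$ there. By analytic continuation,
$$\tilde f_k*f_l=\tilde f_l*f_k\quad\text{for all }k,l. \tag{7}$$
In case (i), Lemma 1 gives $\tilde f_k=f_k$.

In case (ii), differentiate (7) twice and compare discrete parts. This gives $\tilde A_k*A_l=\tilde A_l*A_k$. Each side has positive atoms at its two extreme points and negative atoms strictly between them. Hence neither $\tilde a_k-a_k$ nor $\gamma:=\tilde L_k-L_k$ depends on $k$.

Move the leftmost atom to the origin and divide by its mass. The negative parts give
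$$e^{\tilde\lambda_k\tilde L_k}\delta_{L_k+\gamma}+e^{\lambda_lL_l}\delta_{L_l}=e^{\tilde\lambda_l\tilde L_l}\delta_{L_l+\gamma}+e^{\lambda_kL_k}\delta_{L_k}.$$
If $\gamma\ne0$, matching the atom at $L_k$ forces $L_l=L_k$ and then $\lambda_l=\lambda_k$. This would hold for all $k,l$, contrary to the hypothesis.

So the supports agree after one common translation. By Lemma 1, the $\tilde f_k$ are a common translate of the $f_k$. Such a translation does not change $Q_\theta$. ∎

**Proof of Theorem 2.** Let $b:=\varepsilon/3$ and $e^\lambda:=b/(1-b)$. Consider densities $f(y)=e^{\lambda y}\chi(y)$ on $[0,1]$, where $\chi$ is a positive trigonometric polynomial of period one. Let $X\sim f$ and let $B\sim$ Bernoulli$(b)$ be independent of $X$. Then $X+B$ has the smooth positive density $(1-b)e^{\lambda y}\chi(y)$ on $[0,2]$.

Take $D=Z$ and $f_0=f$, and let $f_1$ be the density of $X+B-a$ for some $a>0$. The ITE at rank $x$ is $F_{X+B}^{-1}(x)-F_X^{-1}(x)-a$. Here $F_{X+B}^{-1}(x)=F_X^{-1}(x/(1-b))$ for $x\le1-b$, and $F_{X+B}^{-1}>F_X^{-1}$ on all of $(0,1)$.

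For the first structure take $\chi$ constant, and choose $a$ so small that $\Pr[\Delta<0]\le\varepsilon$. For the second keep $a$ and take $\tilde\chi\propto(2-\cos2\pi y)^N$. For large $N$, $\tilde f$ puts mass at least $1-b$ on an interval shorter than $a$. The ITE is then negative at all ranks in $[b,(1-b)^2]$, a set of measure at least $1-\varepsilon$.

It remains to find contaminating laws with $f*G=\tilde f*\tilde G$. Convolving with the law of $B-a$ then matches the treated outcomes too. Termwise integration gives
$$\int e^{-zy}f(y)\,dy=\frac{(1-e^{\lambda-z})P(z)}{\prod_{|j|\le N}(z-\lambda-2\pi ij)},$$
where $P$ is a real polynomial of degree $2N$ with leading coefficient $\chi(0)>0$. The same holds for $\tilde f$ with a polynomial $\tilde P$.

Let $\sigma$ and $\tilde\sigma$ be the signed measures on $[0,\infty)$ with Laplace transforms $\tilde P(z)/(z+1)^{2N}$ and $P(z)/(z+1)^{2N}$. Then $f*\sigma=\tilde f*\tilde\sigma$. Each is a positive atom at zero plus a density equal to a polynomial times $e^{-y}$.

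Let $\varphi$ be the Cauchy density. For small $c>0$, the measures $c\sigma+\tilde f*\varphi$ and $c\tilde\sigma+f*\varphi$ are positive. Their convolutions with $f$ and $\tilde f$, respectively, coincide. In particular they have equal total mass. Normalizing them gives $G$ and $\tilde G$. ∎

**Proof of Proposition 1.** (i) Assumption 2(b) is an open condition. Suppose that $\theta^j\to\theta$, that $\theta$ is regular, and that $t_j$ is a common zero for $\theta^j$. By (6), a zero $t$ of $f_k^{\rm ft}$ satisfies
$$f_k(a_k)\{1-e^{(\lambda_k+it)L_k}\}+\int_0^{L_k}e^{itx}f_k'(a_k+x)\,dx=0.$$
As $\operatorname{Im}t\to\infty$, the left side approaches $f_k(a_k)\ge1/M$ uniformly over $\Theta$. Together with the reflected argument at $b_k$, this shows that $\operatorname{Im}t_j$ is bounded.

A limit point of $(t_j)$ would violate Assumption 2(a) at $\theta$, so $|\operatorname{Re}t_j|\to\infty$. The integrals then vanish in the limit by the Riemann–Lebesgue lemma, which holds uniformly on compact subsets of $L^1$. Taking moduli gives $\operatorname{Im}t_j\to\lambda_k$ for every $k$, contradicting Assumption 2(b).

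(ii) The quadratic map multiplies $f_1(b_1)/f_1(a_1)$ by $(1+2aa_1)/(1+2ab_1)$. So the new $\lambda_1$ vanishes for at most one small $a$. Multiplication by $b$ divides both $\lambda_1$ and the zeros of $f_1^{\rm ft}$ by $b$. The zeros of $f_0^{\rm ft}$ and $f_1^{\rm ft}$ are countable and nonzero, so only countably many $b$ fail.

(iii) We use an argument of Pólya (1918). Suppose $\operatorname{Im}t>\max f_k'/f_k$. Then $\varphi(x):=f_k(a_k+x)e^{-x\operatorname{Im}t}$ is positive and strictly decreasing. For $\xi:=\operatorname{Re}t\ne0$,
$$\xi\int_0^{L_k}\varphi(x)\sin\xi x\,dx=\varphi(L_k)(1-\cos\xi L_k)-\int_0^{L_k}\varphi'(x)(1-\cos\xi x)\,dx>0.$$
So $f_k^{\rm ft}(t)\ne0$, which is also clear when $\xi=0$. By reflection, $f_l^{\rm ft}(t)\neq0$ when $\operatorname{Im}t<\min f_l'/f_l$. These two half-planes cover $\mathbb C$. Finally, $\lambda_k<\lambda_l$ because $\lambda_k$ is the average of $f_k'/f_k$. ∎

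## Appendix B: Stability

Let $J_k:=I_k\cap\tilde I_k$ and $\varepsilon_k:=|\tilde a_k-a_k|+|\tilde b_k-b_k|$. The function $u_k$ is $M$-Lipschitz and vanishes outside $(a_k-\varepsilon_k,b_k+\varepsilon_k)$. If $J_k$ is nonempty, the lower bound on the densities gives
$$|u_k|\ge\varepsilon_k/(2M)\quad\text{at one end point of }J_k. \tag{8}$$
We also use the identity
$$r_{kl}=u_k*\partial f_l-u_l*\partial f_k . \tag{9}$$

**Lemma 2.** *Let $K$ be a compact set of regular points. Then (5) holds with one constant for all $\theta\in K$ and $\tilde\theta\in\Theta$.*

*Proof.* Otherwise there is a sequence of pairs $(\theta,\tilde\theta)$, whose index we suppress, with $\ell_q>0$ and $\max\|r_{kl}\|_q/\ell_q\to0$. Pass to a subsequence along which both members converge, and let $\theta^*\in K$ be the limit of $\theta$.

Since $\ell_q$ is bounded, the two limits satisfy (7). The proof of Theorem 1(ii) and the location normalization show that they have the same densities. Hence $\varepsilon_k\to0$ and $\sup_{J_k}|u_k'|\to0$. The claims below hold far enough along the sequence.

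*Step 1: the edges.* Let $I_k^-:=[a_k+\varepsilon_k,b_k-\varepsilon_k]$. Off $I_k^-$, the function $u_k$ is bounded by $2M\varepsilon_k$ and is nonzero on a set of measure at most $4\varepsilon_k$. Once $\sup_{J_k}|u_k'|\le1/(8M)$, (8) gives $|u_k|\ge\varepsilon_k/(4M)$ on a subinterval of $I_k^-$ of length $\varepsilon_k$. Therefore
$$\|u_k\|_q\le C\|u_k\|_{L^q(I_k^-)}.$$

*Step 2: the jumps.* Fix $k$. By Assumption 2(b), there is an $l$ with $\lambda_l^*\ne\lambda_k^*$. For $w$ supported in $[-2M,2M]$, define the $L_k$-periodic function
$$\Pi w(x):=\sum_{j\in\mathbb Z}e^{-\lambda_k(x+jL_k)}w(x+jL_k).$$
Its $L^q$ norm over one period is at most $C\|w\|_q$. By (6),
$$\Pi(w*A_l)(x)=f_l(a_l)e^{-\lambda_ka_l}\big\{\Pi w(x-a_l)-e^{(\lambda_l-\lambda_k)L_l}\,\Pi w(x-b_l)\big\}.$$
With $k$ in place of $l$, the right side vanishes by periodicity. For our choice of $l$, the factor $e^{(\lambda_l-\lambda_k)L_l}$ stays away from one. Translations preserve norms over a period, so the triangle inequality yields
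$$\|\Pi u_k\|_{L^q(I_k)}\le C\|u_k*A_l-u_l*A_k\|_q .$$
On $I_k^-$ we have $\Pi u_k(x)=e^{-\lambda_kx}u_k(x)$. Combining this with Step 1 and (9),
$$\ell_q\le C\max_{k,l}\|r_{kl}\|_q+C\max_{k,l}\|u_k*f_l'\|_\infty. \tag{10}$$

*Step 3: the remainder.* Along a further subsequence, $u_k/\ell_q$ converges weakly in $L^2$ to some $w_k$ that vanishes outside $I_k^*$. The function $u_k*f_l-u_l*f_k$ is the primitive of $r_{kl}$, so it is uniformly $o(\ell_q)$. Thus $w_k*f_l^*=w_l*f_k^*$. The location normalization gives $\int w_0=0$. By Lemma 1, every $w_k$ is zero.

Now $f_l'\to(f_l^*)'$ in $L^2$, and the translates of an $L^2$ function over a compact range form a compact set. Weak convergence to zero therefore gives $\|u_k*f_l'\|_\infty=o(\ell_q)$. This contradicts (10). ∎

**Lemma 3.** *For every $\varepsilon>0$ there is an $A$ such that, for all $\theta,\tilde\theta\in\Theta$ with $\ell_2>0$ and all $T\ge A\ell_2^{-1/(s+1)}$,*
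$$\int_{|t|>T}|u_k^{\rm ft}|^2\le\varepsilon\ell_2^2,\qquad k=0,\dots,3.$$

*Proof.* Since $\|u_k'\|_2\le C$, the integral is at most $C/T^2$. This settles the claim when $\ell_2$ exceeds any given positive number.

So let $\ell_2$ be small. Then $\|u_k\|_\infty$ is small, because $u_k$ is Lipschitz, and $J_k$ has length at least $1/(2M)$. Put $h:=\ell_2^{1/(s+1)}$ and split $J_k$ into intervals with lengths in $[h,2h]$.

On each interval, $u_k$ is within $Ch^{s+1}$ of a Taylor polynomial $P$ of degree $\lceil s\rceil$, and $u_k'$ is within $Ch^s$ of $P'$. On that interval, $\|P\|_\infty\le Ch^{-1/2}\|P\|_2$ and $\|P'\|_2\le Ch^{-1}\|P\|_2$. The sum of $\|P\|_2^2$ over the intervals is at most $C\ell_2^2$. Hence
$$\|u_k\|_{L^\infty(J_k)}\le C\ell_2h^{-1/2},\qquad\|u_k'\|_{L^2(J_k)}\le C\ell_2/h.$$
Integration by parts now gives
$$\int_{|t|>T}|(u_k\mathbb 1_{J_k})^{\rm ft}|^2\le C\ell_2^2\{(hT)^{-1}+(hT)^{-2}\}.$$
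By (8) and $s>1$, we have $\varepsilon_k\le C\ell_2h^{-1/2}\le C\ell_2^{3/4}$. The part of $u_k$ outside $J_k$ therefore has squared $L^2$ norm at most $C\varepsilon_k^3\le C\ell_2^{9/4}$. For $A\ge1$, the total is at most $C\ell_2^2(A^{-1}+\ell_2^{1/4})$. Choose the threshold for $\ell_2$ first, and then $A$. ∎

**Lemma 4.** *For $\theta,\tilde\theta\in\Theta$ and $q\in\{2,\infty\}$,*
$$\|Q_{\tilde\theta}-Q_\theta\|_q\le C\big(\ell_q+\max_k|\tilde m_k-m_k|\big).$$

*Proof.* Let $y=y_d(x)$ and $\tilde y=\tilde y_d(x)$. We claim that
$$|\tilde y-y|\le2M\{|u_d(y)|+|u_d(\tilde y)|\}.$$
If $y\in\tilde I_d$ or $\tilde y\in I_d$, this follows from the lower bound on the densities. Otherwise the term in braces equals one, and $|\tilde y-y|\le2M$.

Changing variables gives $\|\tilde y_d-y_d\|_q\le C\ell_q$. By (2), it follows that $\|\tilde U-U\|_q\le C(\ell_q+\max_k|\tilde m_k-m_k|)$.

By (1), $U'$ and $\tilde U'$ lie in $[1/M,2M^2]$, and the $y_d$ are $M$-Lipschitz. So the same bound holds for $(\tilde y_1-\tilde y_0)\circ\tilde U^{-1}-(y_1-y_0)\circ U^{-1}$. Increasing rearrangement does not increase $L^q$ distances. ∎

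## Appendix C: Upper bounds

For a finite signed measure $\nu$, let
$$[\nu]:=\sup_x|\nu(x,\infty)|+\sup_{T\ge1}\Big\{\frac1T\int_{-T}^T|\nu^{\rm ft}|^2\Big\}^{1/2},\qquad\zeta_n:=\max_{d,z}\,[\hat\mu_{dz}-\mu_{dz}].$$
We use two published results.

- **(DKW)** For an empirical distribution function $\hat F$ based on $N$ draws from $F$, $\Pr[\|\hat F-F\|_\infty>x]\le2e^{-2Nx^2}$ (Massart, 1990). Applied to the variable $(2D-1)e^Y$, this bounds $\sup_{d,x}|(\hat\mu_{dz}-\mu_{dz})(x,\infty)|$.
- **(LS)** If a set $\mathcal E$ has measure at least $\kappa$ in every interval of length $1/\kappa$, and $r\in L^2$ vanishes outside $[-2M,2M]$, then $\|r\|_2^2\le C(\kappa,M)\int_{\mathcal E}|r^{\rm ft}|^2$. This is the Logvinenko–Sereda theorem; see Kovrijkine (2001).

**Lemma 5.** *Uniformly in $\theta\in\Theta$ and $G$, $\mathrm E\zeta_n^2\le C/n$. At $\tilde\theta=\hat\theta$,*
$$\max_k|\tilde m_k-m_k|+\max_{k,l}\|G*r_{kl}\|_*\le C\zeta_n. \tag{11}$$

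*Proof.* The first term of $[\cdot]$ is handled by (DKW). For the second it suffices to consider $T=2^j$, $j\ge0$. Within sample $z$, let $\xi_i(t):=\mathbb 1(D_i=d)e^{itY_i}$ and $\bar\xi_i:=\xi_i-\mathrm E\xi_i$. Let $\langle\cdot,\cdot\rangle_j$ be the inner product of $L^2([-2^j,2^j],2^{-j}dt)$.

Expand $\|n_z^{-1}\sum_i\bar\xi_i\|_j^2$. The diagonal terms sum to at most $8/n_z$. The rest is a degenerate $U$-statistic $S_j$, with
$$\mathrm ES_j^2\le\frac C{n^2}\,\mathrm E\langle\xi_1,\xi_2\rangle_j^2\le\frac C{n^2}\,\mathrm E\Big[\frac{\sin(2^j(Y_1-Y_2))}{2^j(Y_1-Y_2)}\Big]^2\le\frac{C2^{-j}}{n^2}.$$
The last step uses that $Y$ given $Z$ has density at most $2M$. Thus $\mathrm E\sup_j|S_j|\le Cn^{-1}\sum_j2^{-j/2}$, which proves the first claim.

Every density $f$ occurring in $\Theta$ has total variation at most $C$. Hence $(1+t^2)|f^{\rm ft}(t)|^2\le C$ and $\|f*\nu\|_*\le C[\nu]$. By (3), the function inside the norm in (4) differs from $G*r_{kl}$ by at most $C(\zeta_n+\max_k|\tilde m_k-m_k|)$ in $\|\cdot\|_*$.

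The criterion is therefore at most $C\zeta_n$ at $\theta$, and hence also at $\hat\theta$. Its first term bounds $|\tilde m_k-m_k|$, and its second term then gives (11). ∎

**Proof of Theorem 3.** Take $\tilde\theta=\hat\theta$. By Lemmas 4 and 5, it suffices to bound $\mathrm E\ell_q$.

(i) Consider the map $r\mapsto G*r$ on the continuous functions that vanish outside $[-2M,2M]$, with the sup-norm. It is injective, because $r^{\rm ft}$ is entire and $G^{\rm ft}\ne0$ near zero. The atom contributes $p$ times an isometry. The absolutely continuous part contributes a compact operator, since its image of the unit ball is bounded, equicontinuous and uniformly small at infinity.

An injective operator of this form is bounded below. So $\|r_{kl}\|_\infty\le C\|G*r_{kl}\|_\infty$. Lemma 2 and (11) give $\ell_\infty\le C\zeta_n$.

For (ii) and (iii), assume $\ell_2>0$, and let $r$ be the $r_{kl}$ with the largest $L^2$ norm. By (9), $|r^{\rm ft}|\le C\max_k|u_k^{\rm ft}|$. Given $\varepsilon>0$, Lemmas 2 and 3 show that, for every sufficiently large constant $A$ and $T:=A\ell_2^{-1/(s+1)}$,
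$$\ell_2\le C\|r\|_2,\qquad\int_{|t|>T}|r^{\rm ft}|^2\le\varepsilon\|r\|_2^2. \tag{12}$$
Since $\ell_2$ is bounded, increasing $A$ makes $T$ exceed any given constant.

(ii) Apply (LS), and absorb the frequencies $|t|>T$ using (12). Then split the remaining frequencies dyadically and use (11):
$$\ell_2^2\le C\int_{-T}^T(1+|t|)^{2\beta}|G^{\rm ft}r^{\rm ft}|^2\,dt\le C\zeta_n^2\sum_{j\ge0:\,2^j\le2T}2^{j(2\beta-1)}.$$
There are three cases.

- If $\beta<1/2$, then $\ell_2\le C\zeta_n$.
- If $\beta=1/2$, then $\ell_2\le n^{-1/2}+C\zeta_n\sqrt{\log n}$.
- If $\beta>1/2$, substituting for $T$ gives $\ell_2\le C\zeta_n^{(2s+2)/(2s+2\beta+1)}$.

Lemma 5 and Jensen's inequality give the stated rates.

Suppose now that $G$ has an atom of mass $p$ at $x_0$. The average of $e^{-itx_0}G^{\rm ft}(t)$ over any interval of length $2B$ differs from $p$ by at most $\int_{x\ne x_0}\min\{1,|B(x-x_0)|^{-1}\}\,G(dx)$. For large $B$ this is below $p/2$. Since $|G^{\rm ft}|\le1$, we have $|G^{\rm ft}|\ge p/4$ on at least a fraction $p/4$ of every such interval. So $G$ has order $0$.

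(iii) Choose $t_0\in(0,1]$ with $|G^{\rm ft}|\ge1/2$ on $[-t_0,t_0]$. By (11), $\|r^{\rm ft}\|_{L^2[-t_0,t_0]}\le C\zeta_n$.

Let $N:=\lceil24MT\rceil$, and let $P$ be the Taylor polynomial of $r^{\rm ft}$ at zero of degree $N-1$. For real $t$,
$$|r^{\rm ft}(t)-P(t)|\le\|r\|_1(2M|t|)^N/N!.$$
The Chebyshev and Nikolskii inequalities state that
$$\max_{[-T,T]}|P|\le(2T/t_0)^{N-1}\max_{[-t_0,t_0]}|P|,\qquad\max_{[-t_0,t_0]}|P|\le N(2t_0)^{-1/2}\|P\|_{L^2[-t_0,t_0]}.$$
Combining these bounds and using $(4MT)^N/N!\le2^{-N}$, we obtain
$$\|r^{\rm ft}\|_{L^2[-T,T]}\le CN(2T/t_0)^N\zeta_n+CN2^{-N}\|r\|_2 .$$
By Plancherel's theorem and (12) with $\varepsilon=1$, the left side is at least $\|r\|_2$. For large $A$ the last term can be absorbed. Thus $(A/T)^{s+1}=\ell_2\le e^{CT\log T}\zeta_n$.

On the event $\zeta_n\le n^{-1/4}$, this forces $T\ge c\log n/\log\log n$, so that $\ell_2\le C\bar\rho_n$. The complementary event has probability $O(n^{-1/2})$, and $\ell_2$ is bounded. ∎

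**Proof of Corollary 2.** By (DKW) applied to each sample, $\theta\in\mathcal C_n$ with probability at least $1-\alpha$.

Take any $\tilde\theta\in\mathcal C_n$ and its noise law $\tilde G$, and put $\nu_k:=f_k*G-\tilde f_k*\tilde G$. Both $|\tilde m_k-m_k|$ and $\sup_x|\nu_k(x,\infty)|$ are at most $C(\zeta_n+n^{-1/2})$. Since
$$G*r_{kl}=\tilde f_k*\nu_l-\tilde f_l*\nu_k,$$
the same bound holds for $\|G*r_{kl}\|_\infty$. The proof of Theorem 3(i) transfers it to $\|Q_{\tilde\theta}-Q_\theta\|_\infty$. ∎

## Appendix D: Lower bounds

**Proof of Theorem 4.** *Step 1: a submodel.* Unmarked quantities refer to $\theta^0$. The ITE of an individual with $g(1,\epsilon)=y$ is $v(y):=y-F_0^{-1}(F_1(y))$. This function is continuously differentiable and nonconstant. Choose a nondegenerate closed interval $H$ in the interior of $I_1$ on which $v'\ne0$.

For $w$ supported in $H$, define $\theta_w$ by replacing $f_1$ with $f_1+w'$ and $f_3$ with $f_3+(m_1/m_3)w'$. This preserves (1) and the supports. Among the observed measures $\mu_{dz}$, only $\mu_{11}$ changes, and it changes by $m_1G*w'$.

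If $\|w\|_{C^{s+1}}$ is small enough, then $\theta_w\in K$. Moreover, $v_w(y):=y-F_0^{-1}(F_1(y)+w(y))$ is then strictly monotone on $H$, maps $H$ onto $v(H)$, and equals $v$ elsewhere.

By (2), the population distribution function of $g(1,\epsilon)$ under $\theta_w$ is $\Psi(y,v_w(y))$, where
$$\Psi(y,x):=m_2F_2(y-x)+(m_3F_3-m_1F_1)(y)$$
does not depend on $w$. Hence at $x\in v(H)$ the ITE distribution function equals $\pm\Psi(v_w^{-1}(x),x)$ plus a term free of $w$, where the inverse is taken on $H$.

When $y-x\in I_0$, the slope of $\Psi$ in $y$ is at least $M^{-2}$. The $L^1$ distance between two distribution functions equals that between their quantile functions, and likewise for $v_w$, $v_{\tilde w}$ and their inverses. Therefore
$$\|Q_{\theta_w}-Q_{\theta_{\tilde w}}\|_1\ge M^{-2}\int_H|v_w-v_{\tilde w}|\ge M^{-3}\|w-\tilde w\|_1. \tag{13}$$
Given a finite family of functions $w$ and an estimator $\check Q$, let $\check w$ be the member whose quantile function is closest to $\check Q$. By (13), $\|\check w-w\|_1\le2M^3\|\check Q-Q_{\theta_w}\|_1$. It suffices to bound the $L^1$ risk for $w$ from below.

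*Step 2: Part (i).* Adding independent noise with the known law $G_1$ cannot reduce the minimax risk, so take $G=G_0$. Let $\psi$ be a compactly supported orthonormal wavelet with $\lceil s\rceil+1$ continuous derivatives and at least $\beta$ vanishing moments (Daubechies, 1988).

Fix a large $j_0$, and choose $J$ with $2^{J(2s+2\beta+1)}\asymp n$. For signs $\omega_{jk}$ and a small constant $c_0$, set
$$w(y):=c_0n^{-1/2}\sum_{j=j_0}^J2^{j(\beta-1/2)}\sum_k\omega_{jk}\,\psi(2^jy-k).$$
The inner sum runs over the terms supported in $H$, whose number is of order $2^j$. Then
$$\|w\|_{C^{s+1}}\le Cc_0,\qquad\sigma_n^2:=n^{-1}\sum_{j=j_0}^J2^{j(2\beta-1)}\asymp\rho_n(\beta)^2 .$$

Let $x\in H+\operatorname{supp}G_0$. Then $x-I_1$ contains an interval of fixed radius around a point of $\operatorname{supp}G_0$. By compactness, such intervals have $G_0$-mass bounded below. So the density of $\mu_{11}$ is bounded below wherever it is perturbed.

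By Plancherel's theorem, flipping one sign at level $j$ gives a $\chi^2$ divergence per observation of at most
$$\frac{Cc_0^2}n\,2^{j(2\beta-1)}\int|t|^{2-2\beta}\,2^{-2j}|\psi^{\rm ft}(2^{-j}t)|^2dt\le\frac{Cc_0^2}n .$$
Under independent uniform signs, every estimator therefore gets each sign wrong with probability bounded below. By orthogonality, as in Assouad's lemma, $\mathrm E\|\bar w-w\|_2^2\ge c\sigma_n^2$ for every estimator $\bar w$.

Take $\bar w$ to be $\check w$ truncated at $\pm B\sigma_n$. Pointwise,
$$|\bar w-w|^2\le4B\sigma_n|\check w-w|+2w^2\,\mathbb 1(|w|>B\sigma_n).$$
Since $\mathrm Ew(y)^4\le C\sigma_n^4$, the last term contributes at most $C\sigma_n^2/B^2$. For a large fixed $B$ we conclude that $\mathrm E\|\check w-w\|_1\ge c\sigma_n$. The last claim in Part (i) is the case $G_0=\delta_0$, $\beta=0$.

*Step 3: Part (ii).* Divide $H$ into $2N$ intervals of length $h$, with left end points $x_k$. Fix a nonzero smooth function $\varphi$ supported in $(0,1)$. For $\omega\in[-1,1]^{2N}$, set
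$$w(y):=c_0h^{s+1}\sum_k\omega_k\,\varphi\big((y-x_k)/h\big).$$
Again $\|w\|_{C^{s+1}}\le Cc_0$. The $N$ constraints $\int y^jw(y)\,dy=0$, $0\le j<N$, cut out a nonempty polytope of vectors $\omega$. At an extreme point, at least $N$ coordinates equal $\pm1$. For that choice, $\|w\|_1\ge cN^{-(s+1)}$.

Let $\phi$ be the density of $G$ and $\sigma^2$ its variance. The Hermite polynomial formula gives $\|\phi^{(j)}\|_1\le\sigma^{-j}\sqrt{j!}$. By Taylor expansion,
$$\|G*w'\|_1\le\sum_{j\ge N}\frac{\|\phi^{(j+1)}\|_1}{j!}\Big|\int y^jw(y)\,dy\Big|\le\sum_{j\ge N}\frac{C^j}{\sqrt{j!}}.$$
Take $N=\lceil C'\log n/\log\log n\rceil$ with $C'$ large, so that this is at most $1/n$. The laws of the data under $\theta^0$ and $\theta_w$ are then within total variation distance $1/2$. Le Cam's two-point bound and (13) give $\mathcal R_n(K,G)\ge cN^{-(s+1)}\ge c\bar\rho_n$. ∎

## References

Dattner, I., A. Goldenshluger and A. Juditsky (2011). On deconvolution of distribution functions. *Annals of Statistics* 39.

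Daubechies, I. (1988). Orthonormal bases of compactly supported wavelets. *Communications on Pure and Applied Mathematics* 41.

Evdokimov, K. (2010). Identification and estimation of a nonparametric panel data model with unobserved heterogeneity. Working paper.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19.

Feng, Q., Q. Vuong and H. Xu (2019). Estimation of heterogeneous individual treatment effects with endogenous treatments. *Journal of the American Statistical Association*.

Gassiat, É., S. Le Corff and L. Lehéricy (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics* 50.

Gohberg, I. and G. Heinig (1976). The resultant matrix and its generalizations, II. *Acta Mathematica Academiae Scientiarum Hungaricae* 28.

Hall, P. and S. N. Lahiri (2008). Estimation of distributions, moments and quantiles in deconvolution problems. *Annals of Statistics* 36.

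Hausman, J., H. Liu, Y. Luo and C. Palmer (2021). Errors in the dependent variable of quantile regression models. *Econometrica* 89.

Imbens, G. W. and D. B. Rubin (1997). Estimating outcome distributions for compliers in instrumental variables models. *Review of Economic Studies* 64.

Kneip, A., L. Simar and I. Van Keilegom (2015). Frontier estimation in the presence of measurement error with unknown variance. *Journal of Econometrics* 184.

Kovrijkine, O. (2001). Some results related to the Logvinenko–Sereda theorem. *Proceedings of the American Mathematical Society* 129.

Liang, T. (2026). Nonparametric point identification of treatment effect distributions via rank stickiness. arXiv:2604.21548.

Ma, J., V. Marmer and Z. Yu (2025). Inference on the distribution of individual treatment effects in nonseparable triangular models. arXiv:2509.15401.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18.

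Meister, A. (2007). Deconvolving compactly supported densities. *Mathematical Methods of Statistics* 16.

Pólya, G. (1918). Über die Nullstellen gewisser ganzer Funktionen. *Mathematische Zeitschrift* 2.

Rigollet, P. and J. Weed (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Information and Inference* 8.

Schwarz, M. and S. Van Bellegem (2010). Consistent density deconvolution under partially known error distribution. *Statistics and Probability Letters* 80.

Shin, M. (2024). Distributional treatment effect with latent rank invariance. arXiv:2403.18503.

Su, X. (2026). Endogenous quantile regression with measurement error in dependent variable. arXiv:2605.20601.

Vuong, Q. and H. Xu (2017). Counterfactual mapping and individual treatment effects in nonseparable models with binary endogeneity. *Quantitative Economics* 8.

Xu, G., H. Liu, L. Tong and T. Kailath (1995). A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing* 43.
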